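# Reaching the LP Bound of Weighted Max-SAT by Unit Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Dlask and Werner (2024) bound the LP relaxation of Weighted Max-SAT by moving a dual solution along infeasibility certificates found by constraint propagation. The method can stop short of the optimum. We ask how good its bound can be if the propagation order and the step sizes are chosen well. We show that on every instance with clause set $C$, some run reaches the LP optimum in at most $|C|$ iterations, using unit propagation alone. Short steps are essential: with the published line search, there are instances on which every order yields an arbitrarily small fraction of the possible improvement over the trivial bound. An explicit rule attains a fraction $1-\varepsilon$ in $O(\varepsilon^{-2}|C|\log|C|)$ iterations, storing linearly many numbers. Finally, we leave the iterative scheme and combine the structure of the certificates with a known dynamic cut data structure. This gives a valid Max-SAT bound with the same guarantee in $N^{1+o(1)}\varepsilon^{-8}$ arithmetic operations, where $N$ is the number of literal occurrences, for arbitrary positive weights and clause lengths.

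## 1. Introduction

Solving the linear programming (LP) relaxation of Weighted Max-SAT exactly is as hard as solving a general linear program (Průša & Werner, 2019). For instances beyond the reach of general solvers, Dlask and Werner (2024) proposed to apply constraint propagation to the complementary slackness conditions of a dual solution and to turn each contradiction into an improving direction. They measure a bound $U$ by

$$R=\frac{U-U^{\rm LP}}{w(C)-U^{\rm LP}},$$

where $U^{\rm LP}$ is the LP bound and the total clause weight $w(C)$ is the trivial bound. They prove that their method is exact in special cases, such as Max-2SAT and acyclic instances. For other instances, their evidence is experimental.

The method has non-optimal fixed points because propagation is refutation incomplete. However, a run need not meet them, since both the order of propagation and the step size can be chosen. In this article, we ask whether the loss is caused by the propagation rules or by these choices, and what it costs to guarantee $R\le\varepsilon$. Our answers are as follows.

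- The rules lose nothing. The LP bound is given by a maximum fractional packing of unit-propagation certificates, so some run is exact (Theorem 1).
- The published line search can lose almost everything. On some unweighted Horn formulas, it gives $R$ arbitrarily close to 1 for every propagation order (Proposition 1).
- Unit propagation with a priority queue and short steps gives $R\le\varepsilon$ in $O(\varepsilon^{-2}|C|\log|C|)$ iterations (Theorem 2).
- A different algorithm gives a valid Max-SAT bound with $R\le\varepsilon$ in almost-linear time for fixed $\varepsilon$ (Theorem 5). It also approximates the relaxation itself, up to an inverse-polynomial additive term (Theorem 3).

Throughout, time counts arithmetic operations and space counts stored numbers.

The fastest earlier guarantees that we know come from methods for mixed packing and covering programs (e.g., Young, 2014). These give an additive error $\varepsilon w(C)$ in nearly linear time. To ensure $R\le\varepsilon$, their running time bounds must be multiplied by a power of $w(C)/(w(C)-U^{\rm LP})$. This ratio is large when few clauses conflict or when hard constraints are modelled by large weights. Theorems 2 and 5 do not depend on it. Almost-linear time was known for special cases that are network problems, notably maximum flow (Chen et al., 2022) and maximum directed multi-commodity flow (Chen, Graur, & Sidford, 2025), with a better dependence on $\varepsilon$ than ours.

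Theorem 1 is a quantitative form of the classical fact that unit propagation refutes a formula exactly when its clause inequalities are infeasible (Blair, Jeroslow, & Lowe, 1986). Hooker (1992) related projections of these inequalities to unit resolution. For Max-2SAT, the theorem corresponds to decomposing a flow into paths (cf. Boros & Hammer, 2002), and for Horn formulas it is close to the theory of Leontief flows (Jeroslow, Martin, Rardin, & Wang, 1992). The bounds of Li, Manyà, and Planes (2005) also pack refutations, but they are greedy and charge each clause of a refutation only once.

Several of our tools are borrowed. The propagation order adapts the algorithm of Knuth (1977), and the step-size rule is that of Garg and Könemann (2007). Section 5 follows the potential reduction approach of Chen et al. (2022) in the dual form of van den Brand et al. (2024), whose data structure we use. High powers were used in such potentials by Liu (2025).

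## 2. LP Relaxation and Runs of the Method

A clause is a non-empty set of literals on distinct variables. An instance is a finite family $C$ of clauses with weights $w_c>0$. We put $N=\sum_{c\in C}|c|$, denote the family of unit clauses by $C_1$, and abbreviate $y(C')=\sum_{c\in C'}y_c$.

A *fractional assignment* $x$ gives each literal a value $x(\ell)\in[0,1]$ so that $x(\ell)+x(\neg\ell)=1$. With $x(c)=\sum_{\ell\in c}x(\ell)$, the relaxation reads

$$\Lambda=\min_x F(x),\qquad F(x)=\sum_{c\in C}w_c\max\{0,\,1-x(c)\}.\tag{1}$$

The minimum over integral assignments is denoted by $\mathrm{OPT}$. By LP duality,

$$\Lambda=\max_{0\le y\le w}\gamma(y),\qquad \gamma(y)=\min_x\sum_{c\in C}y_c\,(1-x(c)).\tag{2}$$

Up to sign, (2) is problem (39) of Dlask and Werner (2024). We have $U^{\rm LP}=w(C)-\Lambda$. Any number $\Gamma\le\mathrm{OPT}$, such as $\gamma(y)$ for feasible $y$, gives the Max-SAT bound $U=w(C)-\Gamma$. If $\Lambda>0$, this bound has $R=1-\Gamma/\Lambda$.

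We recall one iteration of the method, with zero tolerance, at a feasible point $y$. A literal $\ell$ is initially true if the clauses containing $\ell$ have a greater sum of $y_c$ than those containing $\neg\ell$. Then the following rules are applied in any order.

1. If $y_c<w_c$, one literal of $c$ is unfixed and all others are false, make this literal true.
2. If $y_c<w_c$ and all literals of $c$ are false, report a contradiction.
3. If $y_c>0$ and exactly one literal of $c$ is true, make the unfixed literals of $c$ false.
4. If $y_c>0$ and two literals of $c$ are true, report a contradiction.

If no contradiction can be obtained, $y$ is a *fixed point*. Otherwise, the propagation history determines a direction $\bar y$ and the point moves to $y+\alpha\bar y$. The published line search increases $\alpha$ until $\gamma$ has a breakpoint or feasibility would be lost. We call this the *full step*. A *run* is a sequence of iterations that starts at $y=0$ and uses positive steps not exceeding the full ones.

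We call $y$ *balanced* if, for each variable, the clauses containing it positively and negatively have equal sums of $y_c$. Equivalently, the sum in (2) does not depend on $x$. Hence $\gamma$ is linear on balanced vectors. At a balanced point, no literal is initially true.

## 3. Certificates of Unit Propagation

Rules 1 and 2, without the condition $y_c<w_c$ and started with no true literals, constitute *unit propagation*. When clause $c$ makes literal $h$ true, and when clause $c_0$ gives a contradiction, the method forms the vectors

$$y^h=e^c+\sum_{\ell\in c\setminus\{h\}}y^{\neg\ell},\qquad \bar y=e^{c_0}+\sum_{\ell\in c_0}y^{\neg\ell},\tag{3}$$

respectively, where $e^c$ is a standard-basis vector. We call such $\bar y$ a *unit certificate*. The finite set of all unit certificates is denoted by $\mathcal K$.

A *derivation* of a literal $h$ is a finite rooted tree labelled by clauses, defined recursively. Its root is a clause $c\ni h$, and for each $\ell\in c\setminus\{h\}$ it has one subtree, which is a derivation of $\neg\ell$. Thus, its leaves are unit clauses. Its *vector* counts the occurrences of each clause. Unfolding (3) shows that $y^h$ is the vector of a derivation of $h$.

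**Lemma 1.** *Let $\bar y\in\mathcal K$.*

*(a) For some literal $\ell$, $\bar y$ is the sum of the vectors of a derivation of $\ell$ and a derivation of $\neg\ell$.*

*(b) The vector $\bar y$ is balanced and $\gamma(\bar y)=1$.*

*(c) Every clause $c$ satisfies $\bar y_c\le\bar y(C_1)$.*

*(d) If $y$ is feasible and balanced, and $y_c<w_c$ whenever $\bar y_c>0$, then rules 1 and 2 can produce $\bar y$ at $y$. The full step is the largest $\alpha$ with $y+\alpha\bar y\le w$.*

*Proof.* For (a), take any $\ell\in c_0$ and write $\bar y=(\bar y-y^{\neg\ell})+y^{\neg\ell}$.

The vector $v$ of a derivation of $h$ satisfies $\sum_c v_c(1-x(c))=1-x(h)$. Indeed, the root $c$ contributes $1-x(c)$ and, by induction, the subtree for $\ell$ contributes $x(\ell)$. By (a), we get $\sum_c\bar y_c(1-x(c))=1$ for all $x$, which is (b).

For (c), unfold (3) into a tree with root $c_0$. Propagation uses each clause in at most one step, so no clause repeats on a path from the root. Distinct occurrences of $c$ therefore have disjoint subtrees, and each of these contains a unit clause.

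For (d), perform only the steps on which the contradiction depends. They use only clauses with $\bar y_c>0$. There is no breakpoint because $y+\alpha\bar y$ stays balanced. □

### 3.1 Finding the Cheapest Certificate

Let each clause have a price $\lambda_c>0$. We order unit propagation by prices, giving each true literal $h$ a label $d(h)$. The *key* of a clause $c$ is $\lambda_c+\sum d(\neg\ell)$, where the sum is over the false literals $\ell$ of $c$.

Among the clauses to which rule 1 applies, we always take one with the least key. This key becomes the label of the new true literal, so $d(h)=\lambda^Ty^h$. We continue while rule 1 applies, even if some clauses are already falsified. Finally, we apply rule 2 to a falsified clause with the least key.

With a heap, this takes $O(N\log N)$ time and $O(N)$ space. The certificate is computed by one backward pass through the propagation history (Dlask & Werner, 2024, Section 2.1).

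If no clause is falsified, each clause has a true literal or two unfixed literals. Giving the unfixed literals the value $\frac12$ then yields $F(x)=0$. Together with Lemma 1(b), this shows that the procedure finds a certificate if and only if $\Lambda>0$. In that case, its labels also provide a primal solution.

**Lemma 2.** *Let the procedure return $\bar y$ and let $D=\lambda^T\bar y$. For each true literal $h$ with $d(h)<D/2$, put $x(\neg h)=d(h)/D$ and $x(h)=1-d(h)/D$. Give all other literals the value $\frac12$. Then*

$$1-x(c)\le\lambda_c/D\qquad\forall c\in C.\tag{4}$$

*In particular, $\Lambda\le F(x)\le w^T\lambda/D$.*

*Proof.* Labels are assigned in non-decreasing order. Indeed, a clause to which rule 1 becomes applicable when $h$ is made true contains $\neg h$, so its key exceeds $d(h)$.

Call a literal $\ell$ *low* if $x(\ell)<\frac12$. Such a literal is false and $x(\ell)=d(\neg\ell)/D$. If $c$ has two literals that are not low, then $x(c)\ge1$. If all its literals are low, then $c$ is falsified, so its key $\lambda_c+Dx(c)$ is at least $D$. Both cases give (4).

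Otherwise, exactly one literal $h\in c$ is not low. Put $a=\lambda_c+\sum_{\ell\in c\setminus\{h\}}d(\neg\ell)$. Now (4) reads $x(h)\ge1-a/D$, which holds if $a\ge D/2$.

Let $a<D/2$ and consider the first moment at which all literals of $c\setminus\{h\}$ are false. All labels assigned so far are at most $a$. If $h$ is still unfixed, rule 1 applies to $c$ with key $a$ until $h$ is fixed. In either case, $h$ or $\neg h$ receives a label at most $a$. It cannot be $\neg h$ because $h$ is not low. Hence $x(h)=1-d(h)/D\ge1-a/D$. □

Multiplying (4) by any $\bar y'\in\mathcal K$ and summing gives $D\le\lambda^T\bar y'$. The procedure therefore finds a cheapest certificate.

### 3.2 Packing the Certificates

**Theorem 1.** *For every instance,*

$$\Lambda=\max\Big\{\sum_{\bar y\in\mathcal K}\alpha_{\bar y}\ \Big|\ \alpha\ge0,\ \sum_{\bar y\in\mathcal K}\alpha_{\bar y}\,\bar y\le w\Big\}.\tag{5}$$

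*Moreover, some run of at most $|C|$ iterations, using only rules 1 and 2, ends at an optimum of (2).*

*Proof.* By Lemma 1(b), each packing in (5) is a feasible point of (2) with the same value. For the opposite inequality, we may assume $\Lambda>0$. The dual of (5) minimizes $w^T\lambda$ over $\lambda\ge0$ such that $\lambda^T\bar y\ge1$ for all $\bar y\in\mathcal K$. If such $\lambda$ is positive, Lemma 2 applies with $D\ge1$ and gives $\Lambda\le w^T\lambda$. By continuity, this holds for every feasible $\lambda$, which proves (5).

A basic optimal solution of (5) has at most $|C|$ non-zero components. Add the corresponding vectors $\alpha_{\bar y}\bar y$ one at a time. Each partial sum is balanced and leaves room for the next summand. By Lemma 1(d), this is a run. □

## 4. Choosing the Order and the Step Size

The run in Theorem 1 is read off an optimal solution, so the theorem is not yet an algorithm. We first show that both choices matter and then give a rule for making them.

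### 4.1 Runs That Stop Far from the Optimum

**Example 1.** Let $n\ge2$. Take the clauses $\{a_i\}$ and $\{\neg a_i\}$ for $i=1,\dots,n$, together with $\{a_1,\dots,a_n\}$ and $\{\neg a_1,\dots,\neg a_n\}$, all of weight 1. Clearly, $\Lambda=n$. One iteration can falsify the long negative clause using all positive unit clauses, and the next one can do the opposite. Two full steps lead to $y=w$, where no rule applies and $\gamma(y)=2$. Hence $R=1-2/n$. Subdividing the two steps does not change the outcome.

In this example, a better order would suffice. In general, it does not.

**Proposition 1.** *For each $n\ge3$, there is a Horn instance with unit weights and $N=O(n^2)$ on which every run with full steps reaches a fixed point with $R>1-3/n$ in its first iteration.*

*Proof.* Take variables $a_1,\dots,a_n$ and disjoint sets $S_{ij}$ of further variables, where $|S_{ii}|=n$ and $|S_{ij}|=2$ for $i\ne j$. The clauses are

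$$\{a_j\},\qquad\{\neg a_j,b\}\ \ (b\in S_{ij}),\qquad c_i=\{\neg b\mid b\in S_{i1}\cup\dots\cup S_{in}\}$$

for all $i,j\in\{1,\dots,n\}$. Let $\bar y^i$ be the certificate that falsifies $c_i$ by propagating from the unit clauses. Its entry is $|S_{ij}|$ at $\{a_j\}$, and it is 1 at $c_i$ and at the binary clauses involved.

A balanced vector $y$ is determined by its entries $y_{c_i}$. Hence $y=\sum_i y_{c_i}\bar y^i$ and $\gamma(y)=\sum_iy_{c_i}$. Certificates are non-negative integer vectors with $\gamma=1$, so $\mathcal K=\{\bar y^1,\dots,\bar y^n\}$. The point $\sum_i\bar y^i/(3n-2)$ is feasible, so $\Lambda>\frac13$.

At $y=0$, only rules 1 and 2 are available. The first full step thus leads to $y=\bar y^i/n$ for some $i$. This point is balanced, has $\gamma(y)=1/n$, and saturates the clause $\{a_i\}$.

We claim that at this point only the positive literals $a_j$ and $b\in S_{kj}$ with $j\ne i$ can become true. As long as this holds, each $c_k$ has no true literal and has at least two unfixed literals, from $S_{ki}$. So no rule applies to $c_k$. On the unit and binary clauses, rules 1 and 3 preserve the claim, and rules 2 and 4 do not apply. Hence $y$ is a fixed point, with $R=1-1/(n\Lambda)>1-3/n$. □

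Exact line search would take the same step, since $\gamma$ increases linearly along $\bar y^i$.

### 4.2 Pricing the Clauses

Algorithm 1 makes a clause more expensive as its weight is used up, and it never saturates a clause.

> **inputs:** instance with $\Lambda>0$, accuracy $\varepsilon\in(0,1)$
>
> 1. Set $\eta:=\varepsilon/2$, $\beta:=(1+\ln|C|)/\eta$, $y:=0$, and $\lambda_c:=1/w_c$ for all $c$.
> 2. **while** $y_c<(1-\eta/\beta)\,w_c$ for all $c$:
>    - Compute $\bar y$ and $x$ for the prices $\lambda$, as in Lemma 2.
>    - Set $\alpha:=(\eta/\beta)\min\{w_c/\bar y_c\mid\bar y_c>0\}$.
>    - Set $y:=y+\alpha\bar y$ and $\lambda_c:=\lambda_c(1+\beta\alpha\bar y_c/w_c)$ for all $c$.
> 3. **return** $y$ and the computed assignment $\hat x$ with the least value of $F$.
>
> Algorithm 1: Unit propagation with prices and short steps.

**Theorem 2.** *The iterations of Algorithm 1 form a run. There are at most $4|C|(1+\ln|C|)/\varepsilon^2$ of them, each taking $O(N\log N)$ time, and the space is $O(N)$. The output satisfies*

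$$\gamma(y)\ge(1-\varepsilon)F(\hat x)\ge(1-\varepsilon)\Lambda.$$

*Proof.* An iteration increases each ratio $y_c/w_c$ by at most $\eta/\beta$, and at least one ratio by exactly this amount. All ratios therefore stay below 1. This gives a run by Lemma 1(d), and it bounds the number of iterations by $|C|\beta/\eta$.

Initially, $w^T\lambda=|C|$. An iteration increases $w^T\lambda$ by $\beta\alpha D$, and Lemma 2 gives $D\le w^T\lambda/F(\hat x)$. The steps sum to $\gamma(y)$, so in the end

$$\ln(w^T\lambda)\le\ln|C|+\beta\gamma(y)/F(\hat x).$$

Since $\ln(1+s)\ge s/(1+\eta)$ for $0\le s\le\eta$, we also have $\ln(w_c\lambda_c)\ge\beta y_c/((1+\eta)w_c)$. For a clause that ends the loop, this is at least $(\beta-\eta)/(1+\eta)$. Comparing the two estimates yields

$$\frac{\gamma(y)}{F(\hat x)}\ge\frac1{1+\eta}-\frac{1+\ln|C|}{\beta}\ge1-2\eta.\qquad\square$$

**Remark 1.** The original method can be continued from the returned point. It only increases $\gamma$, so the guarantee is kept.

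## 5. Computing the Bound in Almost-Linear Time

Algorithm 1 may take quadratic time because it handles certificates one by one. We now optimize the prices and labels directly. The resulting algorithm is not a run and does not return a dual solution.

**Theorem 3.** *Let $k>0$ be a constant. Given $\varepsilon\in(0,1)$ and an instance with at most $N$ literal occurrences, one can deterministically find in time $N^{1+o(1)}\varepsilon^{-8}$ a fractional assignment $x$ with*

$$F(x)\le(1+\varepsilon)\Lambda+N^{-k}w(C).$$

The proof occupies Sections 5.1–5.3. We assume $\Lambda>0$, as Section 3.1 handles the other case. We also assume $\varepsilon\ge1/N$, since otherwise Theorem 2 with accuracy $\varepsilon/2$ is fast enough.

### 5.1 Approximate Labels

A clause $c$ partitioned into $c'$ and $c''$ can be replaced by $c'\cup\{a\}$ and $c''\cup\{\neg a\}$, both of weight $w_c$, where $a$ is a new variable. The new clauses together contribute at least as much to $F$ as $c$ does, with equality for $x(a)=\max\{0,1-x(c')\}$. We may thus assume that all clauses have at most three literals. This preserves $\Lambda$, keeps the size $O(N)$, and multiplies the total weight by at most $N$.

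We then scale the weights so that $w(C)=1$, and put

$$r=\lceil\log_2(5N^{k+1})\rceil,\qquad\delta=2^{-r},\qquad\eta=\frac{\varepsilon}{2(r+3)}.$$

It suffices to find $x$ with $F(x)\le(1+\varepsilon)\Lambda+5\delta$.

Let $z=(d,\lambda)$ have a component $d_\ell$ for each literal and $\lambda_c$ for each clause. Consider the system

$$\begin{aligned}
d_h-d_t&\le\lambda_c+d_s&&\text{for each way of writing a clause as }c=\{h,\neg t,\neg s\},&&\text{(6a)}\\
1&\le d_\ell+d_{\neg\ell}&&\text{for each literal }\ell,&&\text{(6b)}\\
0\le z_v,\quad z_v&\le2&&\text{for each component }z_v.&&\text{(6c)}
\end{aligned}$$

In (6a), we omit $d_s$ for a binary clause $\{h,\neg t\}$, and both $d_s$ and $d_t$ for a unit clause $\{h\}$. We denote the inequalities by $A_j(z)\le B_j(z)$, $j=1,\dots,m$, keeping their sides as displayed. Note that $m=O(N)$.

For an optimum $x^*$ of (1), define $z^*$ by

$$d^*_\ell=1-x^*(\ell)+\delta,\qquad\lambda^*_c=\max\{0,1-x^*(c)\}+\delta.$$

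This point satisfies (6), has $B_j(z^*)\ge\delta$ for all $j$, and has $w^T\lambda^*=\Lambda+\delta$.

We will allow a relative error on the right-hand sides only. A derivation can be very deep, but the placement of $d_t$ on the left lets us follow its larger subtree without compounding the error. This is the heavy-path argument of Sleator and Tarjan (1983).

**Lemma 3.** *Let $z>0$ satisfy $A_j(z)\le(1+\eta)B_j(z)$ for all $j$ and $(1-\eta)w^T\lambda\le\Lambda+2\delta$. Then an assignment $x$ with $F(x)\le(1+\varepsilon)\Lambda+5\delta$ can be found in $O(N\log N)$ time.*

*Proof.* We claim that if a derivation of $h$ has vector $v$ and fewer than $2^i$ leaves, then $d_h\le(1+\eta)^i\lambda^Tv$. We use induction on the size of the derivation. Let $c$ be its root. Apply (6a) with $t$ being the literal derived by a subtree with the most leaves. The other subtree has fewer than $2^{i-1}$ leaves. Denoting the vectors of the subtrees by $v^t$ and $v^s$, taken as zero if absent, we get

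$$d_h\le(1+\eta)^i\lambda^Tv^t+(1+\eta)\big(\lambda_c+(1+\eta)^{i-1}\lambda^Tv^s\big)\le(1+\eta)^i\lambda^Tv.$$

Put $\lambda'_c=(1+\eta)^{r+1}\lambda_c+\delta$. Split any $\bar y\in\mathcal K$ into two derivations by Lemma 1(a). If both have fewer than $2^r$ leaves, the claim and (6b) give $\lambda'^T\bar y\ge1$. Otherwise, the same follows from $2^r\delta=1$.

Lemma 2 with prices $\lambda'$ therefore has $D\ge1$ and yields $F(x)\le w^T\lambda'$. Since $(1+\eta)^{r+1}/(1-\eta)\le e^{(r+3)\eta}\le1+\varepsilon$, we have

$$w^T\lambda'\le(1+\varepsilon)(\Lambda+2\delta)+\delta\le(1+\varepsilon)\Lambda+5\delta.\qquad\square$$

### 5.2 Potential Function

Put $Q_j=2B_j-A_j$ and $\xi_j=B_j/Q_j$. We work in the set $\Omega$ where all $Q_j$ are positive. By (6c), each $z\in\Omega$ has components in $(0,4)$, so $B_j>0$ and $Q_j\le20$. On $\Omega$, the condition $\xi_j\le1+\eta$ implies $A_j\le(1+\eta)B_j$. At $z^*$, we have $Q_j\ge B_j\ge\delta$.

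Define

$$L=1+\Big\lceil\log_2\frac{4m}{\eta\delta}\Big\rceil,\qquad H=12m+\frac{8mL}{\eta},$$

and let $p$ be the least even integer with $(1+\eta)^p\ge H$. Then $L=O(\log N)$ and $p=O(\eta^{-1}\log N)$. For $\mu>0$, put

$$\psi_j=\xi_j^p+\frac{\delta}{Q_j}-3\ln Q_j,\qquad\varphi_j=1+\xi_j^p+\frac{\delta}{Q_j},\qquad\Phi_\mu=\mu\,w^T\lambda+\sum_j\psi_j.$$

We do not need $\Phi_\mu$ to be convex. The next lemma serves instead.

**Lemma 4.** *Let $z\in\Omega$ and $\theta_j=Q_j(z^*)/Q_j(z)$. Then $\nabla\psi_j(z)^T(z^*-z)\le3-\theta_j\varphi_j(z)$.*

*Proof.* We drop the index $j$ and differentiate along $z^*-z$. The derivative of $\xi$ is $B(z^*)/Q-\xi\theta\le\theta(1-\xi)$. So that of $\xi^p$ is at most $\theta p\xi^{p-1}(1-\xi)\le\theta(1-\xi^p)$, by convexity of the $p$-th power. The derivative of $\delta/Q$ is $(\delta/Q)(1-\theta)\le\theta-\theta\delta/Q$, because $Q(z^*)\ge\delta$. The derivative of $-3\ln Q$ is $3-3\theta$. These three expressions sum to $3-\theta\varphi$. □

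The *terms* of inequality $j$ are its left-hand side, if non-constant, and the components of $z$ on its right-hand side. There are at most three of them. Each is a component or a difference of two components. Let $|z|_j$ be the sum of their absolute values at $z$. Since $A_j=2B_j-Q_j$, we have

$$|z|_j\le5Q_j(z)\qquad\text{if }z\in\Omega\text{ and }\xi_j(z)\le2.\tag{7}$$

**Lemma 5.** *Let $\bar z\in\Omega$, $\xi_j(\bar z)\le2$, $u_j=20\varphi_j(\bar z)/Q_j(\bar z)$, and $\rho\le1/(10p)$. Let each term of inequality $j$ differ by at most $2\rho/u_j$ between $z$ and $\bar z$. Then $Q_j(z)>0$, $u_j=O(\varphi_j(z)/Q_j(z))$, and*

$$\big|(\nabla\psi_j(z)-\nabla\psi_j(\bar z))^T\Delta\big|\le O(p^2\rho)\,u_j\,|\Delta|_j\qquad\forall\Delta.$$

*The implied constants are absolute.*

*Proof.* We drop $j$ and mark values at $\bar z$ by bars. On the segment from $\bar z$ to $z$, both $B$ and $Q$ change by at most $\rho\bar Q$. Thus $\xi$ changes by at most $4\rho$, and $\max\{1,|\xi|\}^p$ changes by a factor of at most $(1+4\rho)^p<2$. It follows that $Q=\Theta(\bar Q)$ and $\varphi=\Theta(\bar\varphi)$ on the segment.

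As a function of $(B,Q)$, $\psi$ therefore has second partial derivatives $O(p^2\bar\varphi/\bar Q^2)$ there. Its first partial derivatives change by $O(p^2\rho\bar\varphi/\bar Q)$. It remains to note that the derivatives of $B$ and $Q$ along $\Delta$ are at most $2|\Delta|_j$ in absolute value. □

### 5.3 Decreasing the Potential Along Cuts

We use the following data structure as a black box.

**Theorem 4** (van den Brand et al., 2024, Definition 5.2 and Theorem 5.4)**.** *Consider a changing undirected graph of size $N^{O(1)}$ with edge capacities $1\le u_e\le N^{O(1)}$, a vector $g$ on the nodes with zero sum, node potentials $\pi$, and a threshold $\rho\in(0,1)$. Write $\|\Delta\|=\sum_{e=\{a,b\}}u_e|\Delta_a-\Delta_b|$. For some $\kappa=N^{o(1)}$, $\kappa\ge1$, there is a deterministic data structure with the following properties.*

- *It supports inserting a node, inserting or deleting an edge, transferring an amount of $g$ between two nodes, and reading a potential.*
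- *It maintains numbers $g_0\le0<u_0$ and an implicit node set $S$ such that $g^T1_S=g_0$, $\|1_S\|\le u_0$, and $g_0/u_0\le\kappa^{-1}\min_\Delta g^T\Delta/\|\Delta\|$.*
- *A toggle with step $0<\alpha\le1/u_0$ adds $\alpha1_S$ to $\pi$, up to a common shift. It reports a set containing every edge for which $u_e(\pi_a-\pi_b)$ has changed by at least $\rho$ since the edge was inserted or last reported.*

*In total, $T$ toggles report at most $\kappa T/\rho$ edges. The amortized time is $N^{o(1)}$ per operation and per reported edge.*

*Proof of Theorem 3.* We take one node for each component of $z$ and a ground node $o$, and represent $z_v=\pi_v-\pi_o$. Each term of each inequality is then a potential difference, and we give it its own edge.

For every inequality $j$, we keep a snapshot $\bar z^j$ of the components it involves. Its edges have the capacity $u_j\ge1$ from Lemma 5, evaluated at the snapshot. Hence $\|\Delta\|=\sum_ju_j|\Delta|_j$. The vector $g$ is the gradient of $\mu w^T\lambda$ plus $\sum_j\nabla\psi_j(\bar z^j)$, completed at $o$ to have zero sum. To *refresh* $j$, we take a new snapshot, replace the edges of $j$, and correct $g$. This takes $O(1)$ operations of the data structure.

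Let $q=c_1m/(\kappa H)$ and $\rho=c_2q/p^2$, where $c_1,c_2>0$ are sufficiently small absolute constants. We start with all components of $z$ equal to 1 and perform phases with $\mu=1,2,4,\dots$. A phase first builds the data structure at the current point. While $g_0/u_0\le-q$, it toggles with step $\rho/u_0$ and refreshes every inequality that has a reported edge. We stop after the first phase that ends with

$$\mu\,(w^T\lambda+\delta)\ge4m/\eta.\tag{8}$$

*Invariant.* We show by induction that every iterate lies in $\Omega$ and satisfies

$$\sum_j\varphi_j\le H.\tag{9}$$

This implies $\xi_j\le1+\eta$ and $u_j\le20H^2/\delta=N^{O(1)}$, as Lemma 5 and Theorem 4 require. The initial point has $\xi_j\le1\le Q_j$, so it satisfies (9) and $\sum_j\psi_j\le2m$.

Before a toggle, each term of inequality $j$ is within $\rho/u_j$ of its snapshot value. The toggle adds a vector $\Delta$ with $\|\Delta\|\le\rho$, so the term stays within $2\rho/u_j$ throughout the move. By Lemma 5, the move stays in $\Omega$ and, for small $c_2$, all its points satisfy

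$$|(\nabla\Phi_\mu-g)^T\Delta'|\le\tfrac q2\|\Delta'\|\qquad\forall\Delta'.\tag{10}$$

The same holds at the current point after the refreshes. Since $g^T\Delta\le-q\rho$, the toggle decreases $\Phi_\mu$ by at least $q\rho/2$.

As $w^T\lambda>0$, condition (8) allows at most $L$ phases. Each phase starts with $\mu w^T\lambda\le8m/\eta$, so it can raise $\sum_j\psi_j$ by at most $8m/\eta$. Finally, $Q_j\le20$ gives $\varphi_j\le\psi_j+10$. This proves (9).

*Accuracy.* When a phase ends, $g^T\Delta\ge-\kappa q\|\Delta\|$ for all $\Delta$. By (10), $\nabla\Phi_\mu^T\Delta\ge-2\kappa q\|\Delta\|$. Take $\Delta=z^*-z$. By (7) and Lemma 5,

$$\|z^*-z\|\le5\sum_ju_j\big(Q_j(z)+Q_j(z^*)\big)=O\Big(\sum_j\varphi_j(1+\theta_j)\Big).$$

For small $c_1$, this and Lemma 4 give

$$-\frac mH\sum_j\varphi_j(1+\theta_j)\le\nabla\Phi_\mu^T(z^*-z)\le\mu\,w^T(\lambda^*-\lambda)+3m-\sum_j\theta_j\varphi_j.$$

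Using $m\le H$ and (9), we obtain $\mu\,w^T(\lambda-\lambda^*)\le4m$. After the last phase, (8) thus yields $w^T\lambda-\Lambda-\delta\le\eta(w^T\lambda+\delta)$. Together with $\xi_j\le1+\eta$, this verifies the assumptions of Lemma 3.

*Running time.* The value of $\sum_j\psi_j$ stays between $-10m$ and $H-10m$. A phase therefore decreases $\Phi_\mu$ by at most $H+8m/\eta\le2H$, and there are $T=O(LH/(q\rho))$ toggles in total. We have $H=O(\eta^{-1}N\log N)$, $1/q=N^{o(1)}\eta^{-1}$, and $1/\rho=N^{o(1)}\eta^{-3}$. Hence $T\le N^{1+o(1)}\eta^{-5}$, and there are at most $\kappa T/\rho\le N^{1+o(1)}\eta^{-8}$ refreshes. Since $\eta=\Theta(\varepsilon/\log N)$, the theorem follows. □

### 5.4 Arbitrary Weights

The additive term in Theorem 3 matters if $w(C)/\Lambda$ is superpolynomial. For the purpose of bounding Max-SAT, it can be removed.

**Theorem 5.** *For every instance and $\varepsilon\in(0,1)$, one can deterministically compute in time $N^{1+o(1)}\varepsilon^{-8}$ a number $\Gamma$ with*

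$$(1-\varepsilon)\Lambda\le\Gamma\le\mathrm{OPT}.$$

*Thus $w(C)-\Gamma$ is a valid Max-SAT bound, and it has $R\le\varepsilon$ whenever $\Lambda>0$.*

*Proof.* As before, assume $\Lambda>0$ and $\varepsilon\ge1/N$. By binary search over the weights, find the largest $\tau$ such that unit propagation refutes the clauses of weight at least $\tau$. Then $\mathrm{OPT}\ge\tau$. Every unit certificate contains a clause of weight at most $\tau$, so $\Lambda\le|C|\tau$ by (5).

Call a clause *heavy* if its weight exceeds $|C|\tau$. Unit propagation on the heavy clauses finds no contradiction. Substitute the values that it fixes into the whole instance. Let $w_0$ be the total weight of the falsified clauses, and let $\Lambda'$ be the LP value of the instance formed by the undecided clauses. Fixing variables restricts (1), and any integral assignment that disagrees with the fixed values falsifies a heavy clause. Hence

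$$\Lambda\le w_0+\Lambda',\qquad\mathrm{OPT}\ge\min\{|C|\tau,\ w_0+\Lambda'\}.$$

The new instance has no heavy unit clause, so its unit clauses weigh at most $|C|^2\tau$ in total. By Lemma 1(c), no packing in (5) puts more than this on any clause. We can therefore cap its weights at $|C|^2\tau$ without changing $\Lambda'$. Its total weight is then at most $N^3\tau$.

Theorem 3 with $k=5$ now gives a number $F'$ with $\Lambda'\le F'\le(1+\varepsilon/2)\Lambda'+\varepsilon\tau/2$. Put

$$\Gamma'=\frac{F'-\varepsilon\tau/2}{1+\varepsilon/2},\qquad\Gamma=\max\big\{\tau,\ \min\{|C|\tau,\ w_0+\Gamma'\}\big\}.$$

Since $\Gamma'\le\Lambda'$, we have $\Gamma\le\mathrm{OPT}$. If $\Lambda\le\tau$, then $\Gamma\ge\Lambda$. Otherwise, $|C|\tau\ge\Lambda$ and $w_0+\Gamma'\ge(1-\varepsilon/2)\Lambda-\varepsilon\tau/2\ge(1-\varepsilon)\Lambda$. □

**Remark 2.** The number $\Gamma$ may exceed $\Lambda$, in which case the bound is tighter than the LP bound. Theorem 5 therefore does not approximate $\Lambda$ itself. When $w(C)/\Lambda$ is superpolynomial, our only general relative approximation of $\Lambda$ is Theorem 2.

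## 6. Conclusion

For Weighted Max-SAT, the gap between the propagation bound and the LP bound comes from how certificates are selected and how far they are followed. Two of the four propagation rules suffice to reach the LP optimum, and clause prices make this constructive to any relative accuracy. The tree structure of the certificates also allows a bound with the same guarantee to be computed in almost-linear time for fixed accuracy.

We have not tested the algorithms. Algorithm 1 needs little beyond a priority queue, whereas the algorithm of Section 5 is unlikely to be practical in its present form. It remains open whether $\Lambda$ itself can be approximated with small relative error in almost-linear time when it is exponentially small.
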